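\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\load}{\mathcal L}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\popt}{\pi^{\mathrm{opt}}}
\DeclareMathOperator{\tr}{tr}

\title[Weak solutions of orthogonal coupling dynamics]{Weak Solutions of
Quadratic-Cost Orthogonal Coupling Dynamics in Dimension Two and Higher:\\
Existence, Non-uniqueness and Attainable Limits}
\author{Claude}
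\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Orthogonal coupling dynamics is the equation $\dot X=Y-\E[Y|X]$,
$\dot Y=X-\E[X|Y]$. It fixes both marginals, lowers the quadratic transport
cost, and has been proposed as a solver for the Monge--Kantorovich problem.
Whether it is well posed, and for which marginals it can find the optimal map,
were left open. We treat both questions for weak solutions in dimension $n\ge2$.
From every initial coupling with finite second moment and a smooth positive
density on a product of open sets, there is a continuum of global weak solutions.
If the sets are bounded and convex and the density is continuous and positive up
to the boundary, every solution converges, and the closure of the set of limits is
an explicit convex set of couplings. As a consequence, from independent uniform
samples of two smooth uniformly convex bodies, the dynamics can come arbitrarily
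close to the optimal cost if and only if the bodies are homothetic. The solutions
are built by convex integration and are not claimed to have densities. For
independent Gaussian samples, one entropy inequality restores uniqueness.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
The Monge--Kantorovich problem asks for the cheapest coupling of two probability
measures. It is a global linear program, and one would like a local rule that
solves it by moving samples while their laws stay fixed. The flow of Angenent,
Haker and Tannenbaum \cite{AHT} keeps the laws fixed by solving an elliptic
problem at every instant. Sadr, Mohajerin Esfahani and Gorji \cite{SMG} proposed a
rule that needs only regression, the orthogonal coupling dynamics (OCD). For the
quadratic cost it reads
\begin{equation}\label{eq:ocd}
\dot X_t=Y_t-\E[Y_t|X_t],\qquad \dot Y_t=X_t-\E[X_t|Y_t].
\end{equation}
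Assuming well-posedness, they show that the cost decreases and that, from
independent samples, the cross-covariance stays symmetric and positive
semidefinite. They also show that the Gaussian solution converges to the optimal
coupling when the two covariances commute.

Two questions remain in \cite{SMG}: is the dynamics well posed, and for which
marginals does it recover the optimal map? The first had been raised by Conforti,
Lacker and Pal \cite{CLP}, for whom \eqref{eq:ocd} is the noiseless case of the
projected Langevin dynamics. They prove existence, uniqueness and convergence for
positive noise, and their Open Problem~1 begins by asking when the noiseless
equation has a unique weak solution. The later works \cite{SZ,FSZ} also keep the
noise positive. The only noiseless solutions that we know of in the literature
are the Gaussian ones and the stationary ones carried by graphs of bijections.

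The obstacle is that conditional expectations are not continuous under weak
convergence of couplings. Our construction exploits this discontinuity. It follows
the scheme of subsolutions, localized plane waves and Baire category that De Lellis
and Sz\'ekelyhidi \cite{DS} developed for the Euler equations; see \cite{DM} for
earlier uses of the category method. The closest applications are to the porous
media equation \cite{CFG,Sz}, which is also a descent by rearrangement.
Non-uniqueness is known as well for a Vlasov equation coupled to a fluid
\cite{Li}, where it comes from the fluid, and for cross-diffusion systems with
segregated and mixing solutions \cite{CJSY}. What is specific to \eqref{eq:ocd} is
that its constraints are nonlocal, and that an oscillation which improves one
conditional law changes the other by an amount of order one. The main task is to
find a relaxation that survives this change.

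\subsection{Main Contributions}
All results concern the quadratic cost and weak solutions in dimension $n\ge2$.
\begin{enumerate}
\item {\bf Existence and Non-uniqueness.} For smooth positive initial densities
with finite second moment, every solution of a simple relaxed system is a uniform
limit of global solutions of OCD (Theorem~\ref{thm:h}). For such data, solutions
always exist and are never unique.
\item {\bf Attainable Limits.} On bounded convex supports, with a density that is
continuous and positive up to the boundary, we identify the closure of the set of
long-time limits (Theorem~\ref{thm:limits}). This gives a necessary and sufficient
condition for OCD to come arbitrarily close to the optimal cost.
\item {\bf Rigidity.} For independent uniform samples of smooth uniformly convex
bodies, the condition holds exactly when the bodies are homothetic
(Theorem~\ref{thm:rigid}). Hence the asymmetry of the cross-covariance, noted in
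\cite{SMG}, is not the only obstruction.
\item {\bf Selection in the Gaussian Setting.} For independent Gaussian samples,
an entropy inequality singles out the Gaussian solution
(Proposition~\ref{prop:gauss}).
\end{enumerate}

\subsection{Notation and Setup}
The following is in force throughout.

\begin{assumption}\label{ass:data}
We have $n\ge2$, the sets $\Omega_1,\Omega_2\subset\R^n$ are open, and
$\Omega=\Omega_1\times\Omega_2$. The initial law $\pi_0$ has a finite second moment
and a density $\rho_0$ that is smooth and positive on $\Omega$ and zero elsewhere.
\end{assumption}

Let $\mu,\nu$ be the marginals of $\pi_0$. We identify measures with their
densities. The set $\Pi(\mu,\nu)$ of couplings is compact for the Wasserstein
distance $W_2$, which metrizes weak convergence on it. The cost is
$\mathcal C(\pi)=\frac12\int|x-y|^2d\pi$. By Brenier's theorem \cite{Br} it has a
unique minimizer $\popt=(\mathrm{id},T)_\#\mu$ in $\Pi(\mu,\nu)$, and $T$ is the
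gradient of a convex function.

For a curve $p=(p_t)_{t\ge0}$ in $\Pi(\mu,\nu)$, we write
\[
a[p](t,x)=\E_{p_t}[Y|X=x],\qquad b[p](t,y)=\E_{p_t}[X|Y=y]
\]
for jointly Borel versions of the conditional means. Their $L^1$ and $L^2$ norms
are taken with respect to the probability measures $e^{-t}dt\,\mu(dx)$ and
$e^{-t}dt\,\nu(dy)$.

\begin{definition}
A \emph{solution} is a process $(X_t,Y_t)_{t\ge0}$ on some probability space, with
locally absolutely continuous paths and laws $p_t\in\Pi(\mu,\nu)$, such that
$p_0=\pi_0$ and \eqref{eq:ocd} holds almost surely for almost every $t$.
\end{definition}

This is the probabilistic notion of weak solution. It does not require
$(X_t,Y_t)$ to have a density, or to be a function of $(X_0,Y_0)$.

\section{Solutions and Their Limits}

\subsection{Relaxed Dynamics}
Suppose that the only masses above a point $x$ are two equal ones, at $y$ and
$y'$. By \eqref{eq:ocd} they move in $x$ with velocities $\pm(y-y')/2$. A mass
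that is alone above $x$ does not move in $x$. We relax the dynamics by superposing
such pairs and resting masses.

A \emph{kernel} on an open set $D\subset\R^n$ is a symmetric function
$\Gamma\in C_c^\infty(D\times D)$, extended by zero. Its flux, its active mass,
and its active mass in the direction $e\in S^{n-1}$ are
\begin{gather*}
J[\Gamma](y)=\frac12\int(y-y')\Gamma(y,y')\,dy',\qquad
A[\Gamma](y)=\int\Gamma(y,y')\,dy',\\
A_e[\Gamma](y)=\frac12\int_\R\Gamma(y,y+re)\,|r|^{n-1}dr .
\end{gather*}
Thus $A=\int_{S^{n-1}}A_e\,de$. The \emph{load} of $\Gamma\ge0$ on a continuous
function $f>0$ is
\[
\load_f(\Gamma)=\int_{S^{n-1}}\ \sup_{y\in D}\frac{A_e[\Gamma](y)}{f(y)}\,de .
\]
It measures the fraction of time that the mass $f$ needs to produce the flux, if
the directions are served one after another.

We use kernels $\Gamma_1(t,x;y,y')$ on $\Omega_2$ and $\Gamma_2(t,y;x,x')$ on
$\Omega_1$. They are always smooth and compactly supported in all their variables,
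with $t\in(0,\infty)$. Their loads on a positive function $\rho(t,x,y)$ are
\[
\sup_{t,x}\load_{\rho(t,x,\cdot)}\big(\Gamma_1(t,x;\cdot,\cdot)\big)
\qquad\text{and}\qquad
\sup_{t,y}\load_{\rho(t,\cdot,y)}\big(\Gamma_2(t,y;\cdot,\cdot)\big).
\]

\begin{definition}
A \emph{subsolution} is a smooth function $\rho>0$ on $[0,\infty)\times\Omega$,
together with kernels $\Gamma_1,\Gamma_2\ge0$ whose loads on $\rho$ are less than
one, such that
\begin{equation}\label{eq:cont}
\partial_t\rho+\nabla_x\cdot J_1+\nabla_y\cdot J_2=0,\qquad \rho|_{t=0}=\rho_0,
\end{equation}
with $J_1=J[\Gamma_1]$ and $J_2=J[\Gamma_2]$.
\end{definition}

Since $\int J_1\,dy=0$ and $\int J_2\,dx=0$, a subsolution is a curve in
$\Pi(\mu,\nu)$. The constant curve $\rho_0$, with zero kernels, is an example.

\subsection{Existence and Non-uniqueness}
The theorems of this section are proved in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:h}
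Under Assumption~\ref{ass:data}, let $\rho$ be a subsolution and $\eps>0$. There
is a continuum of solutions, with pairwise different curves of laws, such that
\[
\sup_{t\ge0}W_2(p_t,\rho_t)<\eps .
\]
In particular, global solutions exist and are not unique in law, and some of them
stay within $\eps$ of $\pi_0$ forever.
\end{theorem}

The theorem covers independent samples of two standard Gaussians. So even there,
where the Gaussian solution converges exponentially to the optimum, other
solutions hardly lower the cost.

\subsection{Attainable Limits on Convex Supports}
Suppose that $\Omega_1$ and $\Omega_2$ are bounded and convex. Let $\mathcal M$ be
the cone of functions $\Phi$, smooth near $\overline\Omega$, such that
\begin{equation}\label{eq:cone}
\sum_{i,k=1}^n e_ie_k\,\partial_{x_i}\partial_{y_k}\Phi\ge0
\quad\text{on }\overline\Omega\text{ for all }e\in\R^n .
\end{equation}
Equivalently, $y\mapsto\nabla_x\Phi(x,y)$ is a monotone map for each $x$;
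equivalently again, $x\mapsto\nabla_y\Phi(x,y)$ is monotone for each $y$. Define
the compact convex set
\[
\mathcal D=\Big\{\pi\in\Pi(\mu,\nu):\ \int\Phi\,d\pi\ge\int\Phi\,d\pi_0
\ \text{ for all }\Phi\in\mathcal M\Big\}.
\]
For $n=1$ this comparison would be the classical supermodular order \cite{Le,Tc}.

\begin{theorem}\label{thm:limits}
Under Assumption~\ref{ass:data}, let $\Omega_1,\Omega_2$ be bounded and convex,
and let $\rho_0|_\Omega$ extend to a positive continuous function on
$\overline\Omega$.
\begin{enumerate}
\item For every solution, $p_t$ stays in $\mathcal D$ and converges to a limit
$p_\infty$ as $t\to\infty$.
\item The limits $p_\infty$ form a dense subset of $\mathcal D$.
\end{enumerate}
Consequently
\begin{equation}\label{eq:best}
\inf_{\text{solutions}}\ \lim_{t\to\infty}\mathcal C(p_t)=\min_{\mathcal D}\mathcal C ,
\end{equation}
and this is the optimal transport cost if and only if $\popt\in\mathcal D$.
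\end{theorem}

Bilinear functions in $\mathcal M$ give the constraint on the cross-covariance
found in \cite{SMG}. The nonlinear ones impose much more. We call a smooth bounded
convex domain \emph{uniformly convex} if the second fundamental form of its
boundary is positive definite.

\begin{theorem}\label{thm:rigid}
Let $\Omega_1,\Omega_2\subset\R^n$, $n\ge2$, be smooth, bounded and uniformly
convex, with outer unit normals $N_1,N_2$. Let $\mu,\nu$ have smooth positive
densities on their closures, and let $\pi_0=\mu\otimes\nu$.
\begin{enumerate}
\item If $\popt\in\mathcal D$, then $N_2(T(x))=N_1(x)$ for all $x\in\partial\Omega_1$.
\item If $\mu$ and $\nu$ are uniform, then $\popt\in\mathcal D$ if and only if
$\Omega_2=\alpha\Omega_1+v$ for some $\alpha>0$ and $v\in\R^n$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take uniform measures on a centered ball and on a smooth uniformly convex body,
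not a ball, with the symmetries of a centered cube. The map $T$ commutes with
these symmetries, so the optimal cross-covariance is a positive multiple of the
identity. The obstruction of \cite{SMG} is therefore absent. Still, the cost of
every solution, regular or not, stays above the optimum by a fixed positive
amount.
\end{remark}

\section{Technical Results}\label{sec:proofs}

\subsection{Review of Standard Tools}
We use the following facts.
\begin{enumerate}
\item {\it Superposition} \cite[Theorem 8.2.1]{AGS}. Let a weakly continuous curve
of probability measures $(p_t)_{0\le t\le1}$ solve
$\partial_tp+\nabla\cdot(vp)=0$ in distributions, with a Borel field
$v\in L^2(p_t\,dt)$. Then there is a process $Z$ with laws $p_t$ whose paths are
absolutely continuous and satisfy $\dot Z_t=v(t,Z_t)$ almost everywhere.
Concatenation at integer times extends this to $[0,\infty)$.
\item {\it Category.} On a complete metric space, the continuity points of a real
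lower semicontinuous function form a dense $G_\delta$ set. If the space has no
isolated points, a dense $G_\delta$ set contains a Cantor set in each ball.
\item {\it Boundary regularity} \cite{Ca,Ur}. Under the hypotheses of
Theorem~\ref{thm:rigid}, $T=\nabla\varphi$ is a smooth diffeomorphism from
$\overline\Omega_1$ onto $\overline\Omega_2$, and
$\det\nabla^2\varphi=\mu/\nu(T)$.
\end{enumerate}

\subsection{Balanced Fluxes}
Call a field $F\in C_c^\infty(\Omega_2;\R^n)$ \emph{balanced} if $\int F\,dy=0$ and
the matrix $\int F\otimes y\,dy$ is symmetric. The flux of a kernel is balanced,
because
\[
\int J[\Gamma]\otimes y\,dy=\frac14\iint(y-y')\otimes(y-y')\,\Gamma\,dy\,dy' .
\]
Fix $\varpi\in C_c^\infty(\Omega_2)$ with integral one and put $q=-\nabla\varpi$.
Then $\int q\,dy=0$, and $\int q\otimes y\,dy$ is the identity. Make the same
definitions on $\Omega_1$.

A \emph{box} is a compact set $K=I\times K_1\times K_2\subset(0,\infty)\times\Omega$,
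where $I$ is an interval and $K_1,K_2$ contain the supports of the two functions
$\varpi$. We say that $\Gamma_1$ is supported in $K$ if it vanishes outside
$I\times K_1\times K_2\times K_2$, and similarly for $\Gamma_2$.

\begin{lemma}[Balanced inverse of the divergence]\label{lem:div}
Let $u(t,x,y)$ be smooth and supported in a box $K$, with $\int u\,dy=0$. There is
a smooth field $\mathcal Ru$, supported in $K$ and balanced in $y$, such that
$\nabla_x\cdot\mathcal Ru=\Delta_xu$ and
$\|\mathcal Ru\|_\infty\le C_K\|\nabla_xu\|_\infty$.
\end{lemma}

\begin{proof}
Put $U(t,x)=\int y\,u\,dy$ and
\[
(\mathcal Ru)_i=\partial_{x_i}u+\sum_k\big(\partial_{x_k}U_i-\delta_{ik}\nabla_x\cdot U\big)q_k(y).
\]
The sum has zero divergence in $x$, and both terms have zero integral in $y$. The
moment $\int(\mathcal Ru)_i\,y_k\,dy=\partial_{x_i}U_k+\partial_{x_k}U_i-\delta_{ik}\nabla_x\cdot U$
is symmetric.
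\end{proof}

\begin{lemma}[Repair of small errors]\label{lem:repair}
Let $K$ and $K'=I'\times K_1'\times K_2'$ be boxes, with $K$ in the interior of
$K'$, and let $c>0$ and $\kappa<1$. There are $C,\eta_0>0$ with the following
property. Suppose that
\begin{enumerate}
\item $J_1,J_2$ are smooth, supported in $K$, and balanced in $y$ and in $x$
respectively;
\item the solution $\rho$ of \eqref{eq:cont} satisfies $\rho\ge c$ on $K'$;
\item $\Gamma_1,\Gamma_2\ge0$ are kernels supported in $K$, with loads on $\rho$
at most $\kappa$;
\item $|J_i-J[\Gamma_i]|\le\eta\le\eta_0$ for $i=1,2$.
\end{enumerate}
Then there is a subsolution $\tilde\rho$ with
$|\tilde\rho-\rho|\le C\eta\,\mathbf 1_{K_1'\times K_2'}$ at all times.
\end{lemma}

\begin{proof}
The error $E=J_1-J[\Gamma_1]$ is balanced. Let $M=\int E\otimes y\,dy$ and
$F=E-\frac12Mq$, so that $\int F\,dy=0$ and $\int F\otimes y\,dy=\frac12M$. The
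signed kernel
\[
G(y,y')=-2\big(F(y)\cdot q(y')+F(y')\cdot q(y)\big)
\]
has flux $J[G]=F+\frac12M^\top q=E$. It is supported in $K$ and satisfies
$|G|\le C_0\eta$. Fix a kernel $Z\ge0$, supported in $K'$ and equal to one on
$I\times K_1\times K_2\times K_2$. Then
\[
\tilde\Gamma_1=\Gamma_1+G+C_0\eta Z
\]
lies between $\Gamma_1$ and $\Gamma_1+2C_0\eta Z$, and its flux is
$J_1+C_0\eta J[Z]$. Define $\tilde\Gamma_2$ in the same way, and let $\tilde\rho$
solve \eqref{eq:cont} with the new fluxes. Each flux has changed by $\eta$ times a
fixed smooth field supported in $K'$, which gives the bound on $\tilde\rho-\rho$.
Both densities are constant in time before and after $I'$, and equal $\rho_0$
outside $K_1'\times K_2'$. So for small $\eta$ we have $\tilde\rho>0$, and the new
loads are at most $(1+C\eta)(\kappa+C\eta)<1$.
\end{proof}

\subsection{The Perturbation Step}
The \emph{defects} of a subsolution are
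\begin{align*}
\mathcal E_1&=\int e^{-t}\,\big|J[\Gamma_1]-(y-a[\rho])\rho\big|\,dt\,dx\,dy,\\
\mathcal E_2&=\int e^{-t}\,\big|J[\Gamma_2]-(x-b[\rho])\rho\big|\,dt\,dx\,dy .
\end{align*}
The next proposition says that a defect lets us change a conditional mean by a
comparable amount while hardly moving the curve.

\begin{proposition}\label{prop:pert}
For every subsolution $\rho$ and $\eps>0$ there is a subsolution $\tilde\rho$ with
\[
\sup_tW_2(\tilde\rho_t,\rho_t)\le\eps,\qquad
\big\|a[\tilde\rho]-a[\rho]\big\|_{L^1}\ge\frac{\mathcal E_1}{8n}-\eps .
\]
The same statement holds with $b$ and $\mathcal E_2$ in place of $a$ and
$\mathcal E_1$.
\end{proposition}

We first serve the directions in turn, so that at each $(t,x)$ all pairs move
nearly parallel to one line. We then sort pairs and resting masses by their
midpoints into thin layers parallel to that line. Almost no mass crosses the
layers, so the sorting is compatible with the continuity equation.

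\begin{proof}
The two statements are symmetric, and we prove the first. Write $a=a[\rho]$, and
fix $\kappa<1$ strictly larger than both loads.

\medskip\noindent{\it Step 1: Cut-offs.}
Choose a coordinate $j$ whose component of $J[\Gamma_1]-(y-a)\rho$ has weighted
$L^1$ norm at least $\mathcal E_1/n$. Let $\zeta\in C_c^\infty(\Omega_2;[0,1])$ be
nonzero and equal to one on the $y$-projection of the support of $\Gamma_1$. Put
\[
\bar a(t,x)=\frac{\int y\,\zeta\rho\,dy}{\int\zeta\rho\,dy},\qquad
d(t,x)=\int\big|J[\Gamma_1]_j-(y-\bar a)_j\,\zeta\rho\big|\,dy .
\]
The function $\bar a$ is smooth. Since
$|a-\bar a|\int\zeta\rho\,dy=|\int(1-\zeta)(y-a)\rho\,dy|$, we have
\[
\int\big|(y-\bar a)\zeta\rho-(y-a)\rho\big|\,dy\le2\int(1-\zeta)|y-a|\rho\,dy .
\]
By dominated convergence we can therefore fix $\zeta$, and then
$\chi\in C_c^\infty((0,\infty)\times\Omega_1;[0,1])$, so that
\begin{equation}\label{eq:d}
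\int e^{-t}\chi\,d\;dt\,dx\ge\mathcal E_1/n-\eps .
\end{equation}
Fix a box $K$ in which $\Gamma_1$, $\Gamma_2$ and $\chi\zeta$ are supported, and a
box $K'$ containing $K$ in its interior.

The function $\sup_yA_e[\Gamma_1]/\rho$ is continuous and compactly supported in
$(t,x,e)$, and even in $e$. Majorize it by a smooth positive even function whose
integral in $e$ is at most $\kappa$, and normalize. This gives a smooth
$\theta(t,x,e)>0$, even in $e$, with
\[
\int\theta\,de=1,\qquad A_e[\Gamma_1]\le\kappa\,\theta\rho .
\]

Three parameters remain, to be chosen in this order: a small $\sigma$, a large
$\lambda$, and a large $\Lambda$. Constants $C$, and those in $O(\sigma)$, depend
on the objects fixed so far but on none of these three. A subscript on $O$ shows
any further dependence. Unless stated otherwise, errors are in the supremum norm.

\medskip\noindent{\it Step 2: Splitting by direction.}
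Take a finite smooth partition of unity $(h_i)$ on $S^{n-1}$, where each $h_i$ is
even, nonzero, and supported within distance $\sigma$ of a pair $\pm e_i$. Since
$n\ge2$, there are unit vectors $\xi_i\perp e_i$. Let $k:[0,\infty)\to[0,1]$ be
smooth, zero near $0$, and one on $[\sigma,\infty)$. Define
\[
\theta_i(t,x)=\int h_i\theta\,de,\qquad
\vartheta_i=\frac{h_i\theta}{\theta_i},\qquad
\Gamma^i=\frac1{\theta_i}\,h_i\Big(\frac{y-y'}{|y-y'|}\Big)\,k(|y-y'|)\,\Gamma_1 .
\]
The $\theta_i$ are positive with sum one, each $\vartheta_i$ is a probability
density in $e$, and $A_e[\Gamma^i]\le\kappa\vartheta_i\rho$. Hence
\begin{equation}\label{eq:split}
R_i:=\rho-A[\Gamma^i]\ge(1-\kappa)\rho,\qquad
\sum_i\theta_iJ[\Gamma^i]=J[\Gamma_1]+O(\sigma).
\end{equation}

\medskip\noindent{\it Step 3: Sorting by midpoint.}
For fixed $(t,x)$ and $i$, define a measure $\omega_i$ on $\R^n$ by
\[
\int F\,d\omega_i=\iint F\Big(\frac{y+y'}2\Big)\Gamma^i\,dy\,dy'+\int F\,\zeta R_i\,dy .
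\]
Because $A[\Gamma^i]+\zeta R_i=\zeta\rho$, it has mass
$\int\zeta\rho\,dy\le\mu(x)$ and barycenter $\bar a$. Let
$\phi(z)=\tanh((z-\bar a)_j/\eps)$, let $\bar\phi_i$ be its average under
$\omega_i$, and put
\[
\psi_i=\frac{\phi-\bar\phi_i}4,\qquad
G_i=\psi_i\Big(\frac{y+y'}2\Big)\Gamma^i,\qquad
g_i=A[G_i]+\psi_i\,\zeta R_i .
\]
These functions are smooth in all variables. Moreover $|\psi_i|\le\frac12$, and
$\psi_i$ is $C$-Lipschitz in $z$. We have
\begin{equation}\label{eq:amp}
\int g_i\,dy=0,\qquad |g_i|\le\tfrac12\zeta\rho,\qquad |\xi_i\cdot J[G_i]|\le C\sigma .
\end{equation}
The last bound holds because $A[\Gamma^i]\le\rho$, and
$|\xi_i\cdot(y-y')|\le\sigma|y-y'|$ on the support of $\Gamma^i$.

We next bound the first moment of $g_i$ from below. As
$s\tanh(s/\eps)\ge|s|-\eps$,
\[
4\int y_j\,g_i\,dy=\int\phi(z)\,(z-\bar a)_j\,d\omega_i
\ge\int|(z-\bar a)_j|\,d\omega_i-\eps\mu(x).
\]
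On the other hand,
\[
J[\Gamma^i]-(y-\bar a)\zeta\rho
=\int\Big(\bar a-\frac{y+y'}2\Big)\Gamma^i\,dy'+(\bar a-y)\,\zeta R_i ,
\]
so the $j$-th component of the left side has $L^1(dy)$ norm at most
$\int|(z-\bar a)_j|\,d\omega_i$. Averaging over $i$ and using \eqref{eq:split}, we
obtain
\begin{equation}\label{eq:gain}
\sum_i\theta_i\int y_j\,g_i\,dy\ge\tfrac14\,(d-\eps\mu)-C\sigma .
\end{equation}

Finally we check that sorting keeps the load below one. Let
$\kappa'=(2+\kappa)/3$. We claim that, for $|s|\le1$ and $0\le\beta\le1$,
\begin{equation}\label{eq:load}
\load_{\rho+\beta sg_i}\big(\beta(\Gamma^i+sG_i)\big)\le\kappa'+C\sigma .
\end{equation}
Put $\Gamma'=\Gamma^i+sG_i\ge0$ and $f=\rho+sg_i\in[\frac12\rho,\frac32\rho]$. Then
\[
f-A[\Gamma']=(1+s\zeta\psi_i)R_i\ge\tfrac12(1-\kappa)\rho\ge\tfrac13(1-\kappa)f ,
\]
so $A[\Gamma']\le\kappa'f$. Furthermore $A_e[\Gamma']=\vartheta_i(e)Q(e)$, where
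\[
Q(e)=\frac1{2\theta(e)}\int_\R k(|r|)\,\big(1+s\psi_i(y+re/2)\big)\,
\Gamma_1(y,y+re)\,|r|^{n-1}dr .
\]
The function $Q$ is even and $C$-Lipschitz in $e$, and
$A[\Gamma']=\int\vartheta_iQ\,de$. Thus $Q\le A[\Gamma']+C\sigma$ on the support of
$h_i$. Since $f$ is bounded below on $K$, and $Q=0$ outside $K$, we get
$A_e[\Gamma']\le(\kappa'+C\sigma)\vartheta_if$. This proves \eqref{eq:load} for
$\beta=1$. The general case follows from $\rho+\beta sg_i\ge\beta f$.

\medskip\noindent{\it Step 4: Oscillation in time.}
Take $\gamma\in C_c^\infty((0,1);[0,1])$ with integral $1-\sigma$, and set
\[
\beta_i(t,x,\tau)=\sum_{l\in\mathbb Z}
\gamma\Big(\frac{\tau-l-\theta_1-\dots-\theta_{i-1}}{\theta_i}\Big).
\]
These functions are smooth and $1$-periodic in $\tau$, with means
$(1-\sigma)\theta_i$. At each point at most one of them is nonzero. Let
$B_i=\int_0^\tau(\beta_i-(1-\sigma)\theta_i)\,d\tau'$, which is periodic too, and
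write $\beta_i^\lambda(t,x)=\beta_i(t,x,\lambda t)$. Define
\[
V=\frac1\lambda\sum_iB_i(t,x,\lambda t)\,J[\Gamma^i],\qquad
\rho'=\rho-\nabla_x\cdot V,\qquad J_1'=J[\Gamma_1]+\partial_tV .
\]
The triple $(\rho',J_1',J[\Gamma_2])$ solves \eqref{eq:cont}, and $J_1'$ is
balanced. By \eqref{eq:split},
\begin{equation}\label{eq:time}
\rho'=\rho+O_\sigma(\lambda^{-1}),\qquad
J_1'=\sum_i\beta_i^\lambda J[\Gamma^i]+O(\sigma)+O_\sigma(\lambda^{-1}).
\end{equation}

\medskip\noindent{\it Step 5: Oscillation in space.}
Put $s_i(t,x)=\chi(t,x)\cos(\Lambda\,\xi_i\cdot x)$ and
\[
w=\sum_i\beta_i^\lambda s_i\,g_i,\qquad
G=\sum_i\beta_i^\lambda s_i\,G_i,\qquad
m=1+\frac w\rho\in\Big[\frac12,\frac32\Big].
\]
We aim at the density $m\rho=\rho+w$ and the nonnegative kernels
\[
\Gamma_1''=\sum_i\beta_i^\lambda(\Gamma^i+s_iG_i),\qquad
\Gamma_2''=m(t,x,y)\,m(t,x',y)\,\Gamma_2(t,y;x,x').
\]
To satisfy \eqref{eq:cont} exactly, introduce the potentials
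\[
(P_0,P_1,P_2)=-\Lambda^{-2}\Big(w,\ J[G],\ \frac w\rho\,J[\Gamma_2]\Big),\qquad
u=\partial_tP_0+\nabla_x\cdot P_1+\nabla_y\cdot P_2 .
\]
All three terms of $u$ have zero integral in $y$, the first by \eqref{eq:amp}. So
Lemma~\ref{lem:div} applies, and we may set
\[
\rho''=\rho'+\Delta_xP_0,\qquad
J_1''=J_1'+\Delta_xP_1-\mathcal Ru,\qquad
J_2''=J[\Gamma_2]+\Delta_xP_2 .
\]
This triple solves \eqref{eq:cont}, and its fluxes are supported in $K$. Each term
of $J_1''$ is balanced in $y$. The field $J_2''$ is balanced in $x$, because
$\Delta_xP_2$ has vanishing moments of orders zero and one in $x$.

Up to errors $O_{\sigma,\lambda}(\Lambda^{-1})$, the operator $\Delta_x$ acts on
the potentials as multiplication by $-\Lambda^2$, and
\[
\nabla_xu=\sum_i\beta_i^\lambda s_i\,\big(\xi_i\cdot J[G_i]\big)\,\xi_i .
\]
This sum has at most one nonzero term, so it is $O(\sigma)$ by \eqref{eq:amp}.

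For the second kernel, $m(t,x',y)-1$ is a finite sum of smooth functions times
$\cos(\Lambda\xi_i\cdot x')$. One integration by parts, in $x'$ and in $r$
respectively, gives
\begin{align*}
J[\Gamma_2'']&=m\,J[\Gamma_2]+O_{\sigma,\lambda}(\Lambda^{-1}),\\
\frac{A_e[\Gamma_2'']}{m\rho}&=\frac{A_e[\Gamma_2]}\rho
+O_{\sigma,\lambda}\Big(\sum_i\min\Big\{1,\frac1{\Lambda|\xi_i\cdot e|}\Big\}\Big).
\end{align*}
The last error is uniform in $(t,x,y)$, and its integral over $e$ tends to zero as
$\Lambda\to\infty$. Hence the load of $\Gamma_2''$ on $m\rho$ is at most $\kappa$
for large $\Lambda$. The load of $\Gamma_1''$ on $m\rho$ is at most
$\kappa'+C\sigma$ by \eqref{eq:load}.

Together with \eqref{eq:time}, these estimates show that for large $\lambda$, and
then large $\Lambda$,
\[
|\rho''-m\rho|+|J_1''-J[\Gamma_1'']|+|J_2''-J[\Gamma_2'']|\le C\sigma\,\mathbf 1_K .
\]
For small $\sigma$ it follows that $\rho''\ge\frac14\min_{K'}\rho$ on $K'$, and
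that both loads on $\rho''$ are at most $(1+\kappa')/2$. These two bounds do not
depend on $\sigma$. So for small $\sigma$, Lemma~\ref{lem:repair} yields a
subsolution $\tilde\rho$ with
\begin{equation}\label{eq:final}
|\tilde\rho-\rho-w|\le C\sigma\,\mathbf 1_{K_1'\times K_2'} .
\end{equation}

\medskip\noindent{\it Step 6: Conclusion.}
If $|F|\le1$ and $|\nabla F|\le1$, then
$\int Fw\,dx\,dy=O_{\sigma,\lambda}(\Lambda^{-1})$, uniformly in $t$. By
\eqref{eq:final}, the bounded Lipschitz distance between $\tilde\rho_t$ and
$\rho_t$ is at most $C\sigma$ for large $\Lambda$. On the compact set
$\Pi(\mu,\nu)$ this distance is uniformly equivalent to $W_2$. This gives the first
assertion for small $\sigma$.

For the second, \eqref{eq:final} and $|\cos|\ge\cos^2$ give
\begin{align*}
\big\|a[\tilde\rho]-a\big\|_{L^1}
&=\int e^{-t}\,\Big|\int y\,(\tilde\rho-\rho)\,dy\Big|\,dt\,dx\\
&\ge\int e^{-t}\chi\sum_i\beta_i^\lambda\cos^2(\Lambda\xi_i\cdot x)
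\Big(\int y_j\,g_i\,dy\Big)\,dt\,dx-C\sigma .
\end{align*}
As $\Lambda\to\infty$, the squared cosines converge weakly to $\frac12$. As
$\lambda\to\infty$, $\beta_i^\lambda$ converges weakly to $(1-\sigma)\theta_i$. By
\eqref{eq:gain} and \eqref{eq:d}, for large $\lambda$ and then large $\Lambda$ the
right side is at least
\[
\frac{1-\sigma}8\Big(\frac{\mathcal E_1}n-2\eps\Big)-C\sigma .
\]
It remains to take $\sigma$ small.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:h} (Existence and non-uniqueness)]
Let $\mathcal X$ be the closure of the set of subsolutions in the space of
continuous curves $[0,\infty)\to\Pi(\mu,\nu)$, with the metric
$\sup_tW_2(p_t,p'_t)$. It is complete, and all its elements start at $\pi_0$.

The functions $a[p]$ are bounded in $L^2$ by Jensen's inequality. If $p^k\to p$ in
$\mathcal X$, then $a[p^k]\to a[p]$ weakly, as one sees by integrating
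$F(t,x)\cdot y$ with $F$ continuous and compactly supported. Hence
$p\mapsto\|a[p]\|_{L^2}$ is lower semicontinuous, and so is
$p\mapsto\|b[p]\|_{L^2}$. Their common continuity points form a dense $G_\delta$
set $\mathcal G\subset\mathcal X$. If $p^k\to p\in\mathcal G$, weak convergence and
convergence of the norms imply that $a[p^k]\to a[p]$ and $b[p^k]\to b[p]$ strongly
in $L^2$.

Fix $p\in\mathcal G$ and subsolutions $\rho^k\to p$. Proposition~\ref{prop:pert},
with $\eps=1/k$, gives subsolutions $\tilde\rho^k\to p$ such that
\[
\mathcal E_1(\rho^k)\le8n\big(\|a[\tilde\rho^k]-a[\rho^k]\|_{L^1}+1/k\big)\longrightarrow0 .
\]
In the same way $\mathcal E_2(\rho^k)\to0$. By \eqref{eq:cont}, for every
$F\in C_c^\infty((0,\infty)\times\R^{2n})$,
\[
\int\Big(\partial_tF+\nabla_xF\cdot(y-a[\rho^k])+\nabla_yF\cdot(x-b[\rho^k])\Big)
\rho^k\,dt\,dx\,dy\longrightarrow0 .
\]
To pass to the limit, replace $a[\rho^k]$ and $a[p]$ by one bounded continuous
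function that is close to $a[p]$ in $L^1$. All the measures have first marginal
$\mu$, so the errors are controlled by $L^1$ distances. Do the same for $b$. We find
that $p$ solves the continuity equation with velocity $(y-a[p],\,x-b[p])$. This
velocity is bounded in $L^2(p_t)$, so superposition gives a solution with laws
$p_t$.

Thus every element of $\mathcal G$ is the curve of laws of a solution. It remains
to see that $\mathcal X$ has no isolated points. If $\rho$ is a subsolution and
$0\le s\le1$, then $(1-s)\rho_0+s\rho\ge s\rho$ is a subsolution with kernels
$s\Gamma_1,s\Gamma_2$. So $\mathcal X$ is connected. Along a solution,
\[
\frac d{dt}\E[X_t\cdot Y_t]=\E\big|Y_t-\E[Y_t|X_t]\big|^2+\E\big|X_t-\E[X_t|Y_t]\big|^2 ,
\]
and the right side is positive for the law $\pi_0$. The constant curve therefore
lies in $\mathcal X\setminus\mathcal G$, and $\mathcal X$ has more than one point.
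Hence $\mathcal G$ contains a Cantor set in every ball.
\end{proof}

The next proof uses the duality between nonnegative kernels and monotone maps.
The same duality describes the forces that a web of cables under tension can
support \cite{BMMS}.

\begin{proof}[Proof of Theorem~\ref{thm:limits} (Attainable limits)]
(1) Let $\Phi\in\mathcal M$, and let $Y_t'$ be a conditionally independent copy of
$Y_t$ given $X_t$. For almost every $t$,
\[
\E\big[\nabla_x\Phi(X_t,Y_t)\cdot\dot X_t\big]
=\tfrac12\,\E\big[(\nabla_x\Phi(X_t,Y_t)-\nabla_x\Phi(X_t,Y_t'))\cdot(Y_t-Y_t')\big]\ge0 .
\]
The term with $\dot Y_t$ is nonnegative for the same reason. So $\int\Phi\,dp_t$ is
nondecreasing and bounded, and $p_t\in\mathcal D$. Any smooth $F$ is the difference
of $F+Cx\cdot y$ and $Cx\cdot y$, and both lie in $\mathcal M$ for large $C$. Hence
$\int F\,dp_t$ converges, and so does $p_t$.

(2) Let $\pi\in\mathcal D$. After translating $x$ and $y$, we may assume that
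$\Omega$ contains a closed ball $B$ centered at the origin. For $0<r<1$, take a
smooth probability density $\eta$ supported in $(1-r)B$, and put
\[
\pi^r(z)=\int\eta(z-rz')\,d\pi(z'),\qquad z=(x,y).
\]
Define $\pi_0^r$ likewise. By convexity both functions belong to
$C_c^\infty(\Omega)$. As $r\to1$ they converge weakly to $\pi$ and $\pi_0$. Since
$\rho_0$ is uniformly continuous and bounded below on $\Omega$, we also have
$\pi_0^r\le(1+o(1))\rho_0$ uniformly. Choosing $s<1$ close to one, and then $r$
close to one, we obtain a function
\[
f=\rho_0+s(\pi^r-\pi_0^r)
\]
that is bounded below on $\Omega$ by a positive constant and is as close to $\pi$
as we wish in the weak topology.

Let $\mathcal K$ be the convex cone of functions $-\nabla_x\cdot J[\Gamma]$, where
$\Gamma(x;y,y')\ge0$ is symmetric in $(y,y')$ and belongs to
$C_c^\infty(\Omega_1\times\Omega_2\times\Omega_2)$. We claim that $\pi^r-\pi_0^r$
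lies in the uniform closure of $\mathcal K$. By the Hahn--Banach theorem in
$C_0(\Omega)$, it suffices to show that $\int(\pi^r-\pi_0^r)\,d\ell\ge0$ for every
finite signed measure $\ell$ on $\Omega$ that is nonnegative on $\mathcal K$.

Put $\Psi(z')=\int\eta(z-z')\,d\ell(z)$, a smooth function on $\R^{2n}$. Suppose
that $\Gamma\ge0$ is supported in $r\Omega_1\times r\Omega_2\times r\Omega_2$. The
convolution of $-\nabla_x\cdot J[\Gamma]$ with $\eta$ lies in $\mathcal K$; its
kernel is the $\eta$-average of the translates $\Gamma(x-x_0;y-y_0,y'-y_0)$.
Therefore
\[
0\le\int\nabla_x\Psi\cdot J[\Gamma]\,dx\,dy
=\frac14\int\big(\nabla_x\Psi(x,y)-\nabla_x\Psi(x,y')\big)\cdot(y-y')\,\Gamma\,dx\,dy\,dy' .
\]
As $\Gamma$ is arbitrary, $\Phi(z)=\Psi(rz)$ satisfies \eqref{eq:cone}. Since
$\pi\in\mathcal D$,
\[
\int(\pi^r-\pi_0^r)\,d\ell=\int\Phi\,d(\pi-\pi_0)\ge0 ,
\]
which proves the claim.

We can thus choose $\Gamma\ge0$ so that the coupling
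$\rho_\infty=\rho_0-\nabla_x\cdot J[\Gamma]$ is uniformly close to $f$. It is then
positive and close to $\pi$. Take $\gamma\in C_c^\infty(0,\infty)$, nonnegative
with integral one, and set $\Gamma_1=\gamma(t)\Gamma$ and $\Gamma_2=0$. The
solution of \eqref{eq:cont} runs along the segment from $\rho_0$ to $\rho_\infty$.
The load is $O(\|\gamma\|_\infty)$, so we have a subsolution when
$\|\gamma\|_\infty$ is small. Theorem~\ref{thm:h} now gives solutions whose limits
are arbitrarily close to $\rho_\infty$.

Finally, \eqref{eq:best} follows from the continuity of $\mathcal C$, and the last
assertion from the uniqueness of $\popt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid} (Rigidity)]
(1) For a unit vector $e$, let $x_e$ be the unique point of $\partial\Omega_1$
with normal $e$. If $\psi$ is smooth and nondecreasing and $k>0$, then
$\Phi=\exp(k\,e\cdot x)\,\psi(e\cdot y)$ belongs to $\mathcal M$. Divide the
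inequality $\int\Phi\,d\popt\ge\int\Phi\,d(\mu\otimes\nu)$ by
$\int\exp(k\,e\cdot x)\,d\mu$ and let $k\to\infty$. Since $T$ is continuous,
\[
\psi(e\cdot T(x_e))\ge\int\psi(e\cdot y)\,d\nu(y).
\]
Choose $\psi$ to vanish exactly on $(-\infty,e\cdot T(x_e)]$. It follows that
$T(x_e)$ maximizes $e\cdot y$ over $\overline\Omega_2$, that is, $N_2(T(x_e))=e$.

(2) If $\Omega_2=\alpha\Omega_1+v$, then $T(x)=\alpha x+v$. For $\Phi\in\mathcal M$,
integrating \eqref{eq:cone} with $e=x-x'$ over the product of two segments gives
\[
\Phi(x,Tx)+\Phi(x',Tx')-\Phi(x,Tx')-\Phi(x',Tx)\ge0 .
\]
Integration against $\mu(dx)\mu(dx')$ shows that $\popt\in\mathcal D$.

Conversely, let $\popt\in\mathcal D$. The matrix $H=\nabla^2\varphi$ is positive
definite, with constant determinant. We apply the classical maximum principle
argument for second derivatives of solutions of the Monge--Amp\`ere equation.

Write $N=N_1$. By part (1), at each boundary point $H$ maps the tangent space into
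itself. Being symmetric, it has an orthonormal eigenbasis
$\tau_1,\dots,\tau_{n-1},N$ there, with eigenvalues $\lambda_1,\dots,\lambda_n$.
Put $c_i=\tau_i\cdot\partial_{\tau_i}N>0$. Extend $\tau_i$ to a tangent field and
differentiate $H\tau_i\cdot N=0$ along it. This gives the first identity below. The
second then follows from $\partial_N\log\det H=0$:
\begin{equation}\label{eq:bdry}
\varphi_{\tau_i\tau_iN}=c_i(\lambda_n-\lambda_i),\qquad
\varphi_{NNN}=-\lambda_n\sum_{i<n}\frac{c_i(\lambda_n-\lambda_i)}{\lambda_i}.
\end{equation}

Let $\alpha$ be the maximum over $\overline\Omega_1$ of the largest eigenvalue of
$H$, attained at $x_0$ with unit eigenvector $e$. If $x_0\in\partial\Omega_1$, take
$e$ from the basis above. The function $w=\varphi_{ee}$ has its maximum at $x_0$.
Differentiating $\log\det H$ twice gives
\[
\tr(H^{-1}\nabla^2w)=\tr\big(H^{-1}\,\partial_eH\,H^{-1}\,\partial_eH\big)\ge0 .
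\]
If $x_0$ is interior, $w$ is constant by the strong maximum principle. If $x_0$ is
on the boundary, \eqref{eq:bdry} gives $\partial_Nw(x_0)\le0$, both for $e=\tau_i$
and for $e=N$. Then $w$ is constant by Hopf's lemma.

So $w\equiv\alpha$. At the point $x_e$, where $N=e$, we get $\lambda_n=\alpha$ and
$\varphi_{NNN}=0$. By \eqref{eq:bdry}, all eigenvalues at $x_e$ equal $\alpha$.
The constant $\det H$ is therefore $\alpha^n$. No eigenvalue exceeds $\alpha$
anywhere, so $H$ is $\alpha$ times the identity, and $T(x)=\alpha x+v$.
\end{proof}

\section{Selection in the Gaussian Setting}

Let $\mu=\mathcal N(0,\Sigma_\mu)$ and $\nu=\mathcal N(0,\Sigma_\nu)$ be
nondegenerate, and let $\pi_0=\mu\otimes\nu$. There is a Gaussian solution
$\bar p_t$, whose cross-covariance solves a Riccati equation; see
\cite[Section 1.3.1]{CLP} and \cite[Section 4]{SMG}. Its conditional means
$\bar a,\bar b$ are linear, so $\bar p_t$ is the image of $\pi_0$ under an
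invertible linear flow and is nondegenerate. It is global because the marginals
bound the cross-covariance. By Theorem~\ref{thm:h} it is one solution among many.
The relative entropy method \cite{Da} shows what distinguishes it. We write $\KL$
for relative entropy.

\begin{proposition}\label{prop:gauss}
In this setting, a solution satisfies
\begin{equation}\label{eq:ent}
\KL(p_t\,|\,\mu\otimes\nu)\le
\int_0^t\E\big[X_s\cdot(\Sigma_\mu^{-1}+\Sigma_\nu^{-1})Y_s\big]\,ds
\qquad\text{for all }t\ge0
\end{equation}
if and only if $p_t=\bar p_t$ for all $t\ge0$.
\end{proposition}

\begin{proof}
The function $g_t=\log\big(d\bar p_t/d(\mu\otimes\nu)\big)$ is a quadratic
polynomial with coefficients smooth in $t$, and $g_0=0$. The continuity equation
for $\bar p$ reads
\begin{multline*}
\partial_tg+(y-\bar a)\cdot\nabla_xg+(x-\bar b)\cdot\nabla_yg\\
=\nabla\cdot\bar a+\Sigma_\mu^{-1}x\cdot(y-\bar a)
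+\nabla\cdot\bar b+\Sigma_\nu^{-1}y\cdot(x-\bar b).
\end{multline*}
The affine field $\nabla_xg$ has zero conditional mean given $x$ under $\bar p_t$.
Hence $\nabla_xg=M_t(y-\bar a)$, where $M_t$ is the mixed Hessian of $g_t$.
Likewise $\nabla_yg=M_t^\top(x-\bar b)$.

For any solution, put $u=(a[p]-\bar a)(t,X_t)$ and $v=(b[p]-\bar b)(t,Y_t)$. The
chain rule and Gaussian integration by parts in each marginal give
\begin{equation}\label{eq:g}
\frac d{dt}\E\,g_t(X_t,Y_t)
=\E\big[X_t\cdot(\Sigma_\mu^{-1}+\Sigma_\nu^{-1})Y_t\big]
-\E\big[u\cdot M_tu+v\cdot M_tv\big].
\end{equation}
If $p=\bar p$, this is \eqref{eq:ent} with equality.

Conversely, assume \eqref{eq:ent}. Then
$h(t):=\KL(p_t|\bar p_t)=\KL(p_t|\mu\otimes\nu)-\E\,g_t(X_t,Y_t)$ is locally
bounded. By \eqref{eq:g}, on bounded time intervals
\[
h(t)\le C\int_0^t\E\big[|u|^2+|v|^2\big]\,ds .
\]
The conditional laws of $\bar p_t$ given $x$ are Gaussian, with covariance at most
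$\Sigma_\nu$. The variational formula for relative entropy, applied to linear
functions conditionally on $x$, gives $\E|u|^2\le2\|\Sigma_\nu\|h$. In the same
way $\E|v|^2\le2\|\Sigma_\mu\|h$. Gr\"onwall's lemma yields $h=0$.
\end{proof}

\section{Discussion}

\subsection{Concluding Remarks}
For the data considered here, equation \eqref{eq:ocd} does not determine the
evolution of a coupling. A convergence theorem for weak solutions must therefore
include a selection principle, such as \eqref{eq:ent}. No selection can overcome
the obstruction in Theorem~\ref{thm:limits}, which applies to every solution. On
the supports covered by that theorem, the best cost that OCD can approach is the
value of the linear program \eqref{eq:best}. Theorem~\ref{thm:rigid} shows that
this value can exceed the optimal cost even for very symmetric marginals.

\subsection{Limitations}
The construction needs a direction transverse to the motion, so it says nothing
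about $n=1$. We treat only the quadratic cost. We do not show that our solutions
have densities or meet the regularity assumptions of \cite{SMG}, so
Theorem~\ref{thm:h} does not exclude uniqueness in a smaller class.
Theorem~\ref{thm:limits} describes the closure of the set of limits. When
$\popt\in\mathcal D$, it gives limits arbitrarily close to $\popt$, and we do not
prove that some limit equals $\popt$.

\subsection{Broader Context}
The rest of Open Problem~1 in \cite{CLP} includes the question of whether projected
Langevin dynamics converges to a solution of \eqref{eq:ocd} as the noise vanishes.
We do not settle this. By Theorem~\ref{thm:h}, such a limit could not be identified
from the equation alone, and the same is true for limits of the particle scheme of
\cite{SMG}. Finding the admissibility condition that these approximations select is
the natural next problem.

\end{document}
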